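\documentclass[a4paper,reqno]{amsart}
\usepackage[]{geometry}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cc}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\subel}{\mathfrak{v}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Subgradient methods with cheap iterations]
{A sharp lower bound for subgradient methods with cheap iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
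The classical complexity theory of non-smooth convex optimization counts
only oracle calls. At high accuracy it is matched by cutting-plane schemes,
whose iterations are expensive, and it does not tell how fast a method with
cheap iterations can be. In this paper we count also the inner products and
the other reductions of vectors to finite-precision scalars. Componentwise
operations, memory and randomness are free. We prove that minimizing a
Lipschitz convex function on $\R^n$ with accuracy $\eps$ costs
\[
\min\{\eps^{-2},\ \sqrt n\,\eps^{-1},\ n^2\}
\]
operations, up to logarithmic factors, for every $n$ and $\eps$. The main
result is the lower bound, which holds for polyhedral objectives even if the
oracle returns the subgradient of minimal norm. It rests on a moment
inequality for linear combinations of minors of a random matrix. In the
intermediate regime the bound is attained by a restarted conservative method.
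\end{abstract}

\maketitle

\section*{Introduction}
We consider the minimization of a convex and $1$-Lipschitz function
$f:\R^n\to\R$ that has a minimizer in the unit ball. The simplest scheme for
this problem is the subgradient method
\begin{equation}\label{eq:subg}
x^{j+1}=x^j-h\subel^j,\qquad \subel^j\in\partial f(x^j).
\end{equation}
With $x^0=0$ and $h=\eps$, the average of the first $\lceil\eps^{-2}\rceil$
iterates has accuracy $\eps$. This number of oracle calls is optimal when
$\eps\geq n^{-1/2}$. For smaller $\eps$, cutting-plane methods need only
$O(n\log(1/\eps))$ calls (see \cite{NY83}). However, they handle matrices or
polytopes, while a step of \eqref{eq:subg} is one operation on vectors.

Many schemes try to improve on \eqref{eq:subg} while keeping its low cost per
iteration: they add momentum, restarts, diagonal scalings or small bundles.
Our starting point is the work of Scagliotti and Colli Franzone
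\cite{ScCF23} on $f=g+\gamma|\cdot|_1$, with $g$ smooth and strongly convex.
They obtain a linear rate, independent of the dimension, from the
subgradient of minimal norm $\partial^-f$ and from componentwise corrections
at the changes of sign. They also add momentum through the restarted
conservative dynamics of \cite{ScCF22}, and they ask for methods of this
kind, practical in high dimension, for less simple non-smooth terms. This
raises a basic question: how fast can \emph{any} method built from such
operations be, when the non-smooth term has no special structure?

Woodworth and Srebro \cite{WS19} asked whether the optimal oracle complexity
can be attained by a simple method. Since lower bounds on the running time
are hard to obtain, they proposed to restrict the memory instead. It is now
known that a memory of $n^{2-\delta}$ bits excludes the optimal number of
calls at high accuracy (see \cite{MSSV22,BZJ23,CP23} and the recent
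\cite{MNS26}), but these results do not determine the dependence on $\eps$.
Lower bounds that are polynomial in $1/\eps$ were proved in \cite{B24} for
feasibility problems. They use a separation oracle that changes with the
iterations, and they do not apply to the minimization of a convex function.

In this paper we bound the work itself, for the class of \emph{vector
methods} of Definition~\ref{def:method}. Such a method may store any number
of vectors and apply to them arbitrary componentwise maps for free. It pays
one unit for each oracle call and for each \emph{reduction}, i.e., for each
scalar of $w$ bits extracted from its vectors, such as an inner product or a
maximum. Let us set
\begin{equation}\label{eq:Q}
Q(n,\eps):=\min\left\{\frac1{\eps^2},\,\frac{\sqrt n}{\eps},\,n^2\right\}=
\begin{cases}
\eps^{-2} & \mbox{if } \eps\geq n^{-1/2},\\
\sqrt n\,\eps^{-1} & \mbox{if } n^{-3/2}\leq\eps\leq n^{-1/2},\\
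n^2 & \mbox{if } \eps\leq n^{-3/2}.
\end{cases}
\end{equation}
Our main result, Theorem~\ref{thm:lower}, states that every randomized
vector method with accuracy $\eps$ has cost
\[
T\geq \frac{c\,Q(n,\eps)}{(w+\log(1/\eps))\log^3(1/\eps)}.
\]
Theorem~\ref{thm:upper} shows that this is sharp up to logarithmic factors,
for $w$ of order $\log(n/\eps)$. At $\eps=n^{-3/2}$ the bound exceeds the
oracle complexity by a factor close to $n$. To the best of our knowledge,
no sharp lower bound on the work beyond the oracle complexity was available
for this problem.

The proof goes through a communication problem. Two players hold unitary
matrices $U_1,U_2$ of order $m$, and they want to solve a linear system with
matrix $I-\rho U_2U_1$, where $1-\rho=1/(2k)$. We show that they must exchange
$\Omega(mk)$ bits, for $k$ ranging from $\log m$ to $m$ up to constant
factors. The communication complexity of convex optimization was introduced
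in \cite{TL87}, with a lower bound that is linear in the dimension up to
logarithms. Quadratic bounds are known for the exact solution of linear
systems \cite{VWW20}. Bounds that grow with the condition number are known
for the number of rounds of span-type algorithms \cite{AS15} and for the
number of matrix-vector products \cite{BHSW20}. None of these gives the
product $mk$ that we need.

Deriving communication bounds from moment inequalities is a well-established
idea \cite{GKKRW08,KR11}. It was applied to products of unitary matrices in
\cite{AGL24}, and Gaussian inequalities were transferred to compact groups in
\cite{EKLM24}. Here the standard hypercontractive estimate is too weak. We
replace it with a stronger one that holds for linear combinations of minors
(Lemma~\ref{lem:minors}).

In Section~\ref{sec:prel} we define the model and prove the moment
inequalities. Section~\ref{sec:lower} contains the lower bound. In
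Section~\ref{sec:upper} we show that it is attained.

\section{Preliminary results}\label{sec:prel}
In this section we introduce the class of methods under investigation and
the probabilistic tools. The letters $c,C$ denote positive absolute
constants. We write $a_+=\max\{a,0\}$ and $a_-=\max\{-a,0\}$, and we use
$\|\cdot\|$ and $\|\cdot\|_F$ for the operator and the Frobenius norm. All
maps are assumed to be Borel measurable.

\begin{defn}\label{def:class}
We denote by $\mathcal F_n$ the class of convex $1$-Lipschitz functions
$f:\R^n\to\R$ with $|f(0)|\leq1$ that have a minimizer in the closed unit
ball. The vector $\partial^-f(x)$ is the element of $\partial f(x)$ of least
Euclidean norm. Given an integer $w\geq1$, a \emph{rounding} of $f$ is a map
$\hat f:\R^n\to2^{-w}\Z$ such that $|\hat f-\min\{f,2^w\}|\leq2^{-w}$.
\end{defn}

\begin{defn}\label{def:method}
A \emph{vector method} with word length $w$ consists of a control unit and of
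any finite number of registers $u^1,\ldots,u^r\in\R^n$, initially null. The
control unit has unlimited memory, computing power and randomness. On the
basis of the scalars received so far, it chooses one of the following
operations.
\begin{itemize}
\item \emph{Componentwise map.} It selects functions $\phi_i:\R^r\to\R$, and
the vector with components $\phi_i(u^1_i,\ldots,u^r_i)$ is written in a
register.
\item \emph{Reduction.} It selects functions
$\pi_i:\{0,1\}^w\times\R^r\to\{0,1\}^w$ and receives $s_n$, where $s_0=0$ and
$s_i=\pi_i(s_{i-1},u^1_i,\ldots,u^r_i)$ for $i=1,\ldots,n$.
\item \emph{Oracle call.} It selects a register $x$ and receives $\hat f(x)$,
while $\partial^-f(x)$ is written in a register.
\end{itemize}
The output $\hat x$ is one of the registers. The \emph{cost} is the largest
possible number of reductions and oracle calls. The method has
\emph{accuracy} $\eps$ on $f$ if, for every rounding $\hat f$, we have
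$f(\hat x)\leq\min f+\eps$ with probability at least $2/3$.
\end{defn}

\begin{remark}
Componentwise maps include linear combinations, thresholding, diagonal
scalings, and the loading of any vector known to the control unit.
Reductions include inner products, norms, ratio tests, and the reading of
one component. Hence, once their scalars are rounded,
\cite[Algorithm~1]{ScCF23}, restarted momentum schemes, and bundle,
quasi-Newton and cutting-plane methods are all vector methods. Operations
that move many numbers between different components, such as a fast Fourier
transform, are not available at unit cost. The bound on the word length is
necessary, since otherwise one scalar could encode a whole vector.
\end{remark}

A \emph{standard complex Gaussian} vector or matrix has independent entries
$(g'+\mathrm ig'')/\sqrt2$, with $g',g''$ independent standard real
Gaussians. We begin with a classical type of estimate.

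\begin{lemma}\label{lem:gauss}
Let $H$ be a finite-dimensional complex Hilbert space, let $a\in H$, and let
$L:\Cc^m\to H$ be linear. If $g$ is a standard complex Gaussian vector, then
for every $p\geq1$ we have
\[
\left(\E|a+Lg|^{2p}\right)^{1/p}\leq|a|^2+\|L\|_F^2+(p-1)\|L\|^2.
\]
\end{lemma}

\begin{proof}
We may assume that $L\neq0$. If we regard $H$ as a real space, the covariance
of $Lg$ has trace $\|L\|_F^2$ and operator norm $\|L\|^2/2$. The Hessian of
$|x|^{2p}$ is $2p|x|^{2p-2}(I+(2p-2)xx^T/|x|^2)$. Let us set
$X_t=a+\sqrt t\,Lg$, $\varphi(t)=\E|X_t|^{2p}$ and
$\kappa=\|L\|_F^2+(p-1)\|L\|^2$. The heat equation and H\"older's inequality
give
\[
\varphi'(t)\leq p\kappa\,\E|X_t|^{2p-2}\leq p\kappa\,\varphi(t)^{1-1/p}
\qquad\forall t>0.
\]
Thus $(\varphi^{1/p})'\leq\kappa$, and we conclude by integrating over
$[0,1]$.
\end{proof}

If $I,J$ are sets of row and column indexes with $|I|=|J|$, we denote by
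$\det G_{I,J}$ the corresponding minor of a matrix $G$. The empty minor
equals $1$. The next inequality is the core of the lower bound.

\begin{lemma}\label{lem:minors}
Let $G$ be a standard complex Gaussian $r\times m$ matrix, and let $p\geq1$.
Let us set $\omega_0=1$ and $\omega_s=p(p+1)\cdots(p+s-1)$. Then every
function of the form $P(G)=\sum_{|I|=|J|}c_{I,J}\det G_{I,J}$, with
$c_{I,J}\in\Cc$, satisfies
\begin{equation}\label{eq:minors}
\left(\E|P(G)|^{2p}\right)^{1/p}\leq\sum_{|I|=|J|}\omega_{|I|}\,|c_{I,J}|^2.
\end{equation}
\end{lemma}

\begin{remark}
For minors of order $k$, Gaussian hypercontractivity \cite{Ne73} gives
\eqref{eq:minors} with $(2p-1)^kk!$ in place of $\omega_k\leq(p+k)^k$. We
shall take $p$ of order $m$. The removal of the factor $k!$ is what yields a
bound of order $mk$ in Proposition~\ref{prop:comm}.
\end{remark}

\begin{proof}
We argue by induction on $r$, the case $r=0$ being trivial. Let $g$ be the
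first row of $G$. For every $I$ we regard $c_I=(c_{I,J})_J$ as an element of
the exterior power $\Lambda^{|I|}\Cc^m$, with its standard orthonormal basis.
For $\Psi\in\Lambda^{s+1}\Cc^m$, the contraction
$\iota_g\Psi\in\Lambda^s\Cc^m$ is defined by
\[
(\iota_g\Psi)_J=\sum_{j\notin J}(-1)^{|\{i\in J:\,i<j\}|}\,g_j\,
\Psi_{J\cup\{j\}}.
\]
It satisfies
\begin{equation}\label{eq:contr}
|\iota_g\Psi|\leq|g|_2\,|\Psi|,\qquad
\sum_{j=1}^m|\iota_{e_j}\Psi|^2=(s+1)|\Psi|^2.
\end{equation}
Indeed, $\iota_g$ is the adjoint of the exterior product with $\bar g$. The
latter has norm at most $|g|_2$, as one sees in an orthonormal basis whose
first vector is parallel to $\bar g$. The identity holds because every
coefficient of $\Psi$ is counted $s+1$ times.

Expanding along the first row the minors that contain it, we obtain
\[
P(G)=\sum_{I\subset\{2,\ldots,r\}}\ \sum_{|J|=|I|}
\left(c_I+\iota_gc_{I\cup\{1\}}\right)_J\det G_{I,J}.
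\]
Let us set $a=(\omega_{|I|}^{1/2}c_I)_I$ and
$Lg=(\omega_{|I|}^{1/2}\iota_gc_{I\cup\{1\}})_I$, where
$I\subset\{2,\ldots,r\}$. The inductive hypothesis, applied to the remaining
rows, reads $\E[|P(G)|^{2p}\mid g]\leq|a+Lg|^{2p}$. On the other hand,
\eqref{eq:contr} gives
\[
\|L\|_F^2+(p-1)\|L\|^2\leq\sum_I\omega_{|I|}(|I|+p)\,|c_{I\cup\{1\}}|^2
=\sum_I\omega_{|I|+1}\,|c_{I\cup\{1\}}|^2.
\]
Hence \eqref{eq:minors} follows from Lemma~\ref{lem:gauss}.
\end{proof}

We denote by $\mu$ the Haar probability on the unitary group $\mathrm U(m)$,
and by $\Lambda^kA$ the matrix of the minors of order $k$ of $A$. The
Cauchy--Binet formula states that $\Lambda^k(AB)=\Lambda^kA\,\Lambda^kB$.

\begin{lemma}\label{lem:sets}
Let $1\leq k\leq m/250$, and let $E\subset\mathrm U(m)$ satisfy
$\mu(E)\geq2^{-mk/125}$. Then the matrix
$M_E:=\mu(E)^{-1}\int_E\Lambda^kU\,d\mu(U)$ satisfies $\|M_E\|_F\leq2^{-k}$.
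\end{lemma}

\begin{proof}
Let $G=US$ be the polar decomposition of a standard complex Gaussian
$m\times m$ matrix. By unitary invariance, $U$ has law $\mu$ and is
independent of $S$, and the law of $S$ is invariant under unitary
conjugation. Conjugating with diagonal and with permutation matrices, we see
that $\E\Lambda^kS=\gamma I$ for a scalar $\gamma$. The trace of
$\Lambda^kS$ is the sum of the products of $k$ eigenvalues of $S$. Thus the
arithmetic-geometric mean inequality and Jensen's inequality yield
\[
\gamma\geq\E(\det S)^{k/m}\geq\exp\left(\frac k{2m}\,\E\log|\det G|^2\right).
\]
By the Gram--Schmidt procedure, $|\det G|^2$ has the law of
$Y_1\cdots Y_m$, where $Y_j$ is a sum of $j$ independent standard exponential
variables. By concavity, $\E\log Y_j\geq\log j+\E\log Y_1\geq\log j-1$. Since
$\log m!\geq m\log m-m$, we get $\gamma\geq(m/e^2)^{k/2}$.

Let us assume that $M_E\neq0$, and let $P$ be the combination of minors of
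order $k$ with coefficients $\overline{M_E}/\|M_E\|_F$. We have
$\E[P(G)\mid U]=\gamma P(U)$. If we choose $p=m/250$, then Jensen's
inequality and Lemma~\ref{lem:minors} give
\[
\|P\|_{L^{2p}(\mu)}\leq\frac{(p+k)^{k/2}}{\gamma}
\leq\left(\frac{e^2}{125}\right)^{k/2}\leq4^{-k}.
\]
The mean of $P$ over $E$ is $\|M_E\|_F$. By H\"older's inequality, it is at
most $\mu(E)^{-1/(2p)}4^{-k}\leq2^{-k}$.
\end{proof}

\section{Lower bound for vector methods}\label{sec:lower}
In this section we prove the main result. Before the formal argument, we
describe the idea. We split the components of $x$ into a part known to a
first player, a part known to a second player, and a public part.
Componentwise maps then need no communication, and a reduction needs two
words. We construct an objective whose subgradients also need only a few
words, while its minimizer solves a linear system that needs many bits.

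In a \emph{protocol} of length $B$, two players hold private inputs and share
a random seed independent of them. They exchange at most $B$ bits. The
speaker is determined by the seed and by the previous bits, and the bit sent
may depend also on the input of the speaker. The output is a function of the
seed and of all the bits. We use the following standard fact, which follows
by induction on $B$. For a fixed seed, the pairs of inputs are partitioned
into at most $2^B$ rectangles $E_1\times E_2$, on each of which the output is
constant.

From now on, we consider integers $m,k$ such that
\begin{equation}\label{eq:mk}
m\geq 250,\qquad 4\log_2m\leq k\leq m/250,
\end{equation}
and for $U\in\mathrm U(m)$ we set
\[
\rho:=1-\frac1{2k},\qquad \varphi(U):=\left[(I-\rho U)^{-1}\right]_{11}.
\]
We observe that $\|(I-\rho U)^{-1}\|\leq2k$.

\begin{proposition}\label{prop:comm}
Let the inputs $U_1,U_2$ of the two players be independent with law $\mu$.
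If the output $Z\in\Cc$ of a protocol of length $B$ satisfies
\begin{equation}\label{eq:target}
|Z|\leq2k,\qquad\E|Z-\varphi(U_2U_1)|^2\leq\frac1{16m^2},
\end{equation}
then $B>mk/250$.
\end{proposition}

\begin{proof}
The matrix $U=U_2U_1$ has law $\mu$. We estimate in two ways the correlation
of $Z$ with $\chi:=\tr\Lambda^kU$. We use the classical identities
\begin{equation}\label{eq:char}
\E|\chi|^2=1,\qquad\E\left[\tr(U^j)\,\overline\chi\right]=
\begin{cases}(-1)^{k-1}& j=k,\\ 0& j\geq0,\ j\neq k.\end{cases}
\end{equation}
The case $j\neq k$ follows from the invariance under
$U\mapsto e^{\mathrm it}U$. For the others, we recall that the Schur
polynomials $s_\nu$ of the eigenvalues, for partitions $\nu$ with at most $m$
parts, are orthonormal in $L^2(\mu)$. Moreover, $\chi=s_{(1^k)}$ and
$\tr(U^k)=\sum_{i=0}^{k-1}(-1)^is_{(k-i,1^i)}$ (see \cite{Bu13,Ma95}).

Conjugating with permutation matrices, we see that
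$\E[(U^j)_{11}\overline\chi]=\E[\tr(U^j)\overline\chi]/m$. Since
$\varphi(U)=\sum_{j\geq0}\rho^j(U^j)_{11}$, from \eqref{eq:char} we get
$|\E[\varphi(U)\overline\chi]|=\rho^k/m\geq1/(2m)$. By \eqref{eq:target} and
the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:corr}
|\E[Z\overline\chi]|\geq\frac1{4m}.
\end{equation}

Let us now assume that $B\leq mk/250$, and let us fix the seed. We
distinguish two kinds of rectangles $E_1\times E_2$.\\
\textbf{Case 1.} The rectangle has probability at least $2^{-mk/125}$. Then
Lemma~\ref{lem:sets} applies to both its sides, and
\[
\left|\E[\chi\mid E_1\times E_2]\right|=|\tr(M_{E_2}M_{E_1})|
\leq\|M_{E_2}\|_F\|M_{E_1}\|_F\leq4^{-k}.
\]
Together, these rectangles contribute at most $2k4^{-k}$ to
$|\E[Z\overline\chi]|$.\\
\textbf{Case 2.} The rectangle has smaller probability. The union of these
rectangles has probability at most $2^B2^{-mk/125}\leq2^{-k}$. Since
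$\E|\chi|^2=1$, it contributes at most $2k2^{-k/2}$.

Averaging over the seed and using \eqref{eq:mk}, we obtain
\[
|\E[Z\overline\chi]|\leq4k\,2^{-k/2}\leq\frac{4k}{m^2}<\frac1{4m},
\]
which contradicts \eqref{eq:corr}.
\end{proof}

We can now establish the lower bound.

\begin{theorem}\label{thm:lower}
There exists $c>0$ with the following property. Let $n,w\geq1$ and
$\eps\in(0,1/2]$. If a vector method with word length $w$ has accuracy $\eps$
on every polyhedral function in $\mathcal F_n$, then its cost $T$ satisfies
\begin{equation}\label{eq:lower}
T\geq\frac{c\,\min\{\eps^{-2},\sqrt n\,\eps^{-1},n^2\}}
{(w+\log(1/\eps))\log^3(1/\eps)}.
\end{equation}
\end{theorem}

\begin{proof}
We have $T\geq1$, since no point has accuracy $1/2$ for both $|x_1-1|$ and
$|x_1+1|$. Let $m,k$ satisfy \eqref{eq:mk} and
\begin{equation}\label{eq:param}
8m\leq n,\qquad\eps\leq\eps_0:=\frac1{204\,k\sqrt m}.
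\end{equation}
We turn the method into a protocol that satisfies \eqref{eq:target}, and we
choose $m,k$ at the end.

\smallskip\noindent
\textbf{\textit{Phase (1): the objective.}}
We identify the first $8m$ components of $x\in\R^n$ with four consecutive
blocks $y_1,z_1,y_2,z_2\in\Cc^m=\R^{2m}$. Given $U_1,U_2\in\mathrm U(m)$, we
set $U=U_2U_1$ and
\[
r_1=y_1-\rho z_2-\frac{e_1}{8k},\qquad r_2=z_1-U_1y_1,\qquad
r_3=y_2-z_1,\qquad r_4=z_2-U_2y_2.
\]
We define the polyhedral function
\begin{equation}\label{eq:hard}
f(x):=\frac16\sum_{j=1}^4|r_j|_\infty,
\end{equation}
where $|\cdot|_\infty$ is the maximum norm of $\R^{2m}$. Each term of the sum
is $\sqrt2$-Lipschitz, hence $f$ is $1$-Lipschitz. On the set $X^*=\{f=0\}$
we have
\[
y_1=y_1^*:=\frac1{8k}(I-\rho U)^{-1}e_1,
\]
and the other three blocks are unitary images of $y_1^*$. Since
$|y_1^*|_2\leq1/4$, the set $X^*$ contains a point of norm at most $1/2$.

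For an arbitrary $x$, let us set
$\Sigma=\sum_j|r_j|_2\leq6\sqrt{2m}\,f(x)$. The identity
\[
(I-\rho U)(y_1-y_1^*)=r_1+\rho U_2(r_2+r_3)+\rho r_4
\]
gives $|y_1-y_1^*|_2\leq2k\Sigma$. Therefore each of the four blocks is
within $3k\Sigma$ of its value on $X^*$, and
\begin{equation}\label{eq:errbound}
\dist(x,X^*)\leq6k\Sigma\leq51\,k\sqrt m\,f(x).
\end{equation}

\smallskip\noindent
\textbf{\textit{Phase (2): simulation of the method.}}
We call a vector \emph{shared} if player $1$ knows its block $y_1$, player
$2$ knows its block $y_2$, and both know all its other components. Let
$\bar x$ be shared and let $i\geq0$. We show that the players can run the
method on
\[
f_{\bar x,i}(u):=2^if(\bar x+2^{-i}u)
\]
so that all the registers remain shared. Both players simulate the control
unit, using the common seed.
\begin{itemize}
\item A componentwise map of shared vectors is shared, and it needs no
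communication.
\item In a reduction, player $1$ processes the block $y_1$ and sends the
current word. Player $2$ processes the remaining components and sends the
result.
\item In an oracle call, the point $x=\bar x+2^{-i}u$ is shared. Hence player
$1$ can compute $r_1,r_2$, and player $2$ can compute $r_3,r_4$. For each $j$
they announce a signed coordinate vector $v_j\in\R^{2m}$ such that
$\langle v_j,r_j\rangle=|r_j|_\infty$. Then the vector with blocks
\begin{equation}\label{eq:subgr}
\tfrac16\left(v_1-U_1^*v_2,\ v_2-v_3,\ v_3-U_2^*v_4,\ v_4-\rho v_1\right),
\end{equation}
completed with zeros, is shared and belongs to $\partial f_{\bar x,i}(u)$.
Each player also sends their own part of the sum $f_{\bar x,i}(u)$, truncated
at $2^w$ and approximated within $2^{-w-2}$. They add the two numbers,
truncate at $2^w$, and round to the nearest point of $2^{-w}\Z$. Since the
two parts are non-negative, this defines a rounding of $f_{\bar x,i}$.
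\end{itemize}
One run of the method, stopped in any case after $T$ paid operations, uses at
most $CT(w+\log m)$ bits. We check below that \eqref{eq:subgr} is almost
surely the subgradient of minimal norm.

\smallskip\noindent
\textbf{\textit{Phase (3): the protocol.}}
Let us set $R=\lceil3\log_2m\rceil$ and $S=\lceil5\log_2m\rceil$. Using the
seed, the players draw $x^0$ uniformly in the ball of radius $1/2$ of $\R^n$.
For $i=0,\ldots,R-1$, they run the method $S$ times on $f_i:=f_{x^i,i}$, with
independent randomness. At each of the $S$ outputs they evaluate
$\min\{f_i,1\}$ within $\eps_0/2$, which takes $C\log m$ bits. They select
the output $u$ with the least estimate, and they set $x^{i+1}=x^i+2^{-i}u$.

Let us fix $U_1,U_2$ and all the randomness except $x^0$. Then the registers
of all the runs, and the differences $x^i-x^0$, are determined by the bits
exchanged. Hence every point where $f$ is queried has the form $x^0+v$, with
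$v$ in a finite set that does not depend on $x^0$. Since $f$ is
differentiable almost everywhere, almost surely it is differentiable at all
these points. Thus the protocol coincides almost surely with the procedure in
which every call returns $\partial^-f_i$.

If $\dist(x^i,X^*)\leq2^{-i}$, as is the case for $i=0$, then $f_i$ is a
polyhedral function in $\mathcal F_n$ with minimum $0$. With conditional
probability at least $1-3^{-S}$ one of the runs succeeds. In this event
$f_i(u)\leq2\eps_0$, and \eqref{eq:errbound} yields
$\dist(x^{i+1},X^*)\leq2^{-i-1}$. Therefore $\dist(x^R,X^*)\leq m^{-3}$,
except with probability $R3^{-S}\leq m^{-6}$.

Finally, player $1$ multiplies by $8k$ the first complex entry of the block
$y_1$ of $x^R$, and projects the result onto the disc of radius $2k$. With
$C\log m$ bits, this player announces a point $Z$ of the disc within
$1/(16m)$ of the projection. If $\dist(x^R,X^*)\leq m^{-3}$, then
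$|Z-\varphi(U)|\leq1/(8m)$. Hence
\[
\E|Z-\varphi(U)|^2\leq\frac1{64m^2}+\frac{16k^2}{m^6}\leq\frac1{16m^2},
\]
and Proposition~\ref{prop:comm} implies that
\begin{equation}\label{eq:Tmk}
C\,T\,(w+\log m)\log^2m\geq mk.
\end{equation}

\smallskip\noindent
\textbf{\textit{Phase (4): choice of $m$ and $k$.}}
We may assume that $n$ and $1/\eps$ exceed a large absolute constant.
Otherwise $Q(n,\eps)$ is bounded, and \eqref{eq:lower} follows from $T\geq1$.
Let us set $A=1/(204\eps)$, $\lambda=\lceil8\log_2(1/\eps)\rceil$, and
\[
m=\left\lfloor\min\left\{\frac n8,\frac{A^2}{\lambda^2}\right\}\right\rfloor,
\qquad
k=\left\lfloor\min\left\{\frac m{250},\frac A{\sqrt m}\right\}\right\rfloor.
\]
Then $m$ is large, and $4\log_2m\leq\lambda\leq A/\sqrt m$. Hence
\eqref{eq:mk} and \eqref{eq:param} hold. If $n/8\leq A^2/\lambda^2$, then
$mk\geq c\min\{n^2,\sqrt n/\eps\}$. Otherwise $m\geq250\lambda$, so that
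$k\geq\lambda$ and $mk\geq c\,\eps^{-2}/\lambda$. In both cases
$mk\geq c\,Q(n,\eps)/\lambda$, and \eqref{eq:lower} follows from
\eqref{eq:Tmk}.
\end{proof}

In the next remarks we take $w=O(\log(n/\eps))$, and $\widetilde\Omega$ hides
logarithmic factors.

\begin{remark}
A method that performs $r$ reductions per oracle call needs
$\widetilde\Omega(Q(n,\eps)/(1+r))$ calls. At $\eps=n^{-3/2}$, a scheme with
a bounded number of inner products per iteration therefore needs
$\widetilde\Omega(n^2)$ calls, as many as the ellipsoid method. Conversely, a
vector method with a nearly optimal number of calls must perform on average
$\widetilde\Omega(n)$ reductions per call.
\end{remark}

\begin{remark}
The dimension-free linear rate of \cite{ScCF23} cannot be extended from
$\gamma|\cdot|_1$ to a general polyhedral term $f\in\mathcal F_n$ given by
its oracle. This is so even if the smooth term $g$ is known and has condition
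number $1$. Indeed, let $\eps=n^{-3/2}$ and $g=\frac\eps2|\cdot|_2^2$. Let us
assume that each iteration has bounded cost and multiplies the optimality gap
of $g+f$ by at most $1-1/\nu$. The gap at the origin is at most $1$. Hence
$\lceil\nu\log(1/\eps)\rceil$ iterations minimize $f$ with accuracy
$3\eps/2$, and Theorem~\ref{thm:lower} forces $\nu=\widetilde\Omega(n^2)$.
\end{remark}

\begin{remark}
Proposition~\ref{prop:comm} applies also to the problem of \cite{TL87}. Let
the players hold the quadratics $|z-U_1y|_2^2$ and $|y-\rho U_2z-e_1|_2^2$,
in $n=4m$ real variables. The sum has condition number $O(k^2)$, and the
first complex entry of its minimizer is $\varphi(U_2U_1)$. Therefore, for
$\kappa\geq C\log^2n$, a deterministic protocol needs
$\Omega(n\min\{\sqrt\kappa,n\})$ bits to locate within $1/n$ the minimizer of
every such sum with condition number at most $\kappa$.
\end{remark}

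\section{Conservative subgradient method}\label{sec:upper}
In this section we show that Theorem~\ref{thm:lower} is sharp. The first and
the third term in \eqref{eq:Q} are attained by classical schemes. For the
second one, we let a particle fall from rest, without friction, inside the
epigraph of the objective. It is reflected when it sinks below the graph, and
after a fixed time we restart it from the lowest point visited.

Restarted frictionless dynamics were studied in \cite{TPL19,ScCF22,ScCF23}.
The virial argument with constant $2/3$ in Phase~(3) below appears, for
smooth objectives, in \cite{WSF26}. The random reflection rule, and its
simulation by a search along a convex function, are adapted from the bouncy
particle sampler \cite{PW12,BVD18}.

We describe one run in a normalized setting. Let $F:\R^n\to\R$ be convex and
$1$-Lipschitz, with minimum $F^*=F(x^*)$. We assume that, for an integer
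$D\geq4$,
\begin{equation}\label{eq:norm}
F(0)\leq F^*+1,\qquad\operatorname{diam}\{F\leq F^*+2\}\leq D.
\end{equation}
Let the step-size $\tau$ be a power of $1/4$, and let us set
\begin{gather*}
N=n+1,\qquad\theta=1/100,\qquad t_*=50D,\qquad J=t_*/\tau,\qquad
\zeta=6\sqrt{N\tau},\\
\beta=600N\log(1/\tau),\qquad K=\lceil4t_*\sqrt\beta+\log(1/\tau)\rceil.
\end{gather*}
We take $\tau\leq(nD)^{-C_0}$, where the absolute constant $C_0$ is so large
that
\begin{equation}\label{eq:small}
3K\zeta\leq\theta,\qquad t_*\beta(14\beta\tau+2\zeta)\leq1,\qquad
8K\beta t_*^2\tau\leq1.
\end{equation}
We suppose that we can evaluate fixed maps $\hat F$ and $\hat\subel$ with
$|\hat F-F|\leq\tau^4$ and $|\hat\subel-\subel|_2\leq\tau^4$, where
$\subel(x)\in\partial F(x)$.

The particle has position $q=(x,y)\in\frac{\tau^2}2\Z^N$, where $y$ is the
height, and velocity $p\in\tau\Z^N$. A step of free fall is the bijection of
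this lattice given by
\[
\Phi(q,p):=\left(q+\tau p-\tfrac{\tau^2}2e_N,\ p-\tau e_N\right).
\]
We define the depth, the normal and the energy as
\[
\psi(q):=(F(x)-y)_+,\qquad\xi(q):=(\subel(x),-1),\qquad
\mathcal E(q,p):=\tfrac12|p|_2^2+y-F^*.
\]
We have $1\leq|\xi|_2^2\leq2$, and $\xi(q)\in\partial\psi(q)$ whenever
$\psi(q)>0$. Let $R_qp=p-2\langle\xi,p\rangle\xi/|\xi|_2^2$ be the exact
reflection. With the notation $[s]=\lfloor s+1/2\rfloor$, applied
componentwise, we replace it with
\[
S_qp:=p-2\tau\left[\frac{\langle a,p\rangle}{\tau|a|_2^2}\right]a,\qquad
a:=\left[(\hat\subel(x),-1)/\sqrt\tau\right]\in\Z^N.
\]
Since $[s-2[s]]=-[s]$, the map $S_q$ is an involution of $\tau\Z^N$. It
differs from the exact reflection along $a$ by at most
$\tau|a|_2\leq2\sqrt\tau$. Moreover, $|\sqrt\tau a-\xi|_2\leq\sqrt{N\tau}$,
so the reflections along $a$ and $\xi$ differ by at most $2\sqrt{N\tau}$ in
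operator norm. Hence
\begin{equation}\label{eq:refl}
|S_qp-R_qp|_2\leq\zeta\qquad\mbox{if }|p|_2\leq2.
\end{equation}

\begin{algorithm}
\caption{One run of the conservative subgradient method}\label{alg:run}
\begin{algorithmic}[1]
\STATE $q^0\gets(0,y^0)$, with $y^0\in\frac{\tau^2}2\Z$ and
$F(0)\leq y^0\leq F(0)+\theta$; \ $p^0\gets0$
\FOR{$j=1,\ldots,J$, as long as fewer than $K$ reflections have occurred}
\STATE $(q^j,p^j)\gets\Phi(q^{j-1},p^{j-1})$
\STATE with probability $1-e^{-\beta(\psi(q^j)-\psi(q^{j-1}))_+}$, reflect:
$p^j\gets S_{q^j}p^j$
\ENDFOR
\STATE among the initial point, the reflection points and the final point,
select the lowest one $(\hat x,\hat y)$ and return $\hat x$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:run}
With probability at least $1-2\tau$, the output of Algorithm~\ref{alg:run}
satisfies $F(\hat x)\leq F^*+3/4$, and all the states visited belong to
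\[
\Gamma:=\{(q,p)\mid\psi(q)\leq\theta,\ \mathcal E(q,p)\leq1+2\theta\}.
\]
\end{proposition}

\begin{proof}
Let $q^*=(x^*,F^*)$. On $\Gamma$ we have $-\theta\leq y-F^*\leq1+2\theta$,
hence $|p|_2\leq3/2$ and $F(x)\leq F^*+2$. Thus, in a step that starts in
$\Gamma$, both before and after the possible reflection we have
\begin{equation}\label{eq:box}
|p|_2\leq2,\qquad|q-q^*|_2\leq2D.
\end{equation}
At most $(45D\tau^{-3})^N\leq\tau^{-4N}$ lattice states satisfy
\eqref{eq:box}. The free fall preserves $\mathcal E$, and by \eqref{eq:refl}
a reflection increases it by at most $3\zeta$. In view of \eqref{eq:small},
the first exit from $\Gamma$ can occur only because $\psi>\theta$.

\smallskip\noindent
\textbf{\textit{Phase (1): the particle does not sink.}}
Let $m_j(q,p)$ be the probability that step $j$ is performed and ends at
$(q,p)$, with all the previous states in $\Gamma$. Setting
$\eta=14\beta^2\tau^2+2\beta\tau\zeta$, we claim that
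\begin{equation}\label{eq:dens}
m_j(q,p)\leq(1+\eta)^je^{-\beta\psi(q)}.
\end{equation}
This is true for $j=0$, since $\psi(q^0)=0$. A free fall that ends at $(q,p)$
starts from the position $q^-=q-\tau p-\frac{\tau^2}2e_N$. Let us set
$d(p)=\beta(\psi(q)-\psi(q^-))$ and $\tilde p=S_qp$. The state $(q,p)$ is
reached either without reflection, or by reflection of $\tilde p$. Hence, by
the inductive hypothesis, $m_{j+1}(q,p)$ is at most
$(1+\eta)^je^{-\beta\psi(q)}$ multiplied by
\begin{equation}\label{eq:factor}
e^{-d(p)_-}+\left(e^{d(\tilde p)_+}-1\right)\mathbf 1_{|\tilde p|_2\leq2}.
\end{equation}
If $\psi(q)=0$, then $d\leq0$ and \eqref{eq:factor} is at most $1$. If
$\psi(q)>0$, the convexity of $\psi$ and the inequality
$\langle\xi,e_N\rangle<0$ give
\begin{equation}\label{eq:db}
d(p)\leq b(p):=\beta\tau\langle\xi(q),p\rangle\qquad\mbox{for every }p.
\end{equation}
We may assume that $|p|_2\leq2$, so that $|b(p)|\leq\sigma:=3\beta\tau\leq1$.
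The first term in \eqref{eq:factor} is then at most $1-b(p)_-+\sigma^2/2$. If
$|\tilde p|_2\leq2$, then \eqref{eq:refl} gives
$b(\tilde p)\leq-b(p)+2\beta\tau\zeta$. Thus the second term is at most
$b(p)_-+2\beta\tau\zeta+\sigma^2$. The sum does not exceed $1+\eta$, and
\eqref{eq:dens} is proved. Since $J\eta\leq1$, the probability of leaving
$\Gamma$ is at most
\[
eJ\tau^{-4N}e^{-\beta\theta}=eJ\tau^{2N}\leq\tau.
\]

\smallskip\noindent
\textbf{\textit{Phase (2): number of reflections.}}
At a reflection with incoming velocity $p$ we have $\psi(q)>0$ and, by
\eqref{eq:db}, $u:=\langle\xi,p\rangle>0$. We call the reflection
\emph{weak} if $u\leq\beta^{-1/2}$. At every step, the conditional
probability of a weak reflection is at most $\tau\sqrt\beta$. Hence their
number $X$ satisfies $\E e^X\leq e^{2t_*\sqrt\beta}$, and
$X<2t_*\sqrt\beta+\log(1/\tau)$ with probability at least $1-\tau$. From now
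on we assume that this holds and that the particle stays in $\Gamma$.

A reflection increases the vertical velocity by at least $u-\zeta$, while
gravity decreases it by at most $t_*$ in total. Therefore
$\sum u\leq t_*+2+K\zeta\leq2t_*$, and at most $2t_*\sqrt\beta$ reflections
are not weak. Thus fewer than $K$ reflections occur, and all the $J$ steps
are performed.

\smallskip\noindent
\textbf{\textit{Phase (3): decrease of the objective.}}
We interpolate the steps with the parabolas of free fall, and we set
$W=\langle q-q^*,p\rangle$. Between reflections,
\[
\dot W=|p|_2^2-(y-F^*)=2\mathcal E-3(y-F^*).
\]
At a reflection we have $\langle\xi,q-q^*\rangle\geq\psi(q)>0$, so $W$
increases by at most $2D\zeta$. Since $W(0)=0$ and $W(t_*)\geq-4D$, we obtain
\[
3\int_0^{t_*}(y-F^*)\,dt\leq2(1+2\theta)t_*+4D+2DK\zeta\leq2.14\,t_*.
\]
The height is concave on each parabola, hence its minimum over $[0,t_*]$
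equals $\hat y$. We conclude that
$F(\hat x)\leq\hat y+\theta\leq F^*+2.14/3+\theta<F^*+3/4$.
\end{proof}

The steps without reflection need not be performed one by one.

\begin{lemma}\label{lem:impl}
Except with probability $\tau$, Algorithm~\ref{alg:run} can be reproduced
with at most $CK\log J$ evaluations of $\hat F$, $K$ evaluations of
$\hat\subel$, and $2K$ inner products of integer vectors.
\end{lemma}

\begin{proof}
A reflection requires $\hat\subel(x)$, $\langle a,p/\tau\rangle$ and
$|a|_2^2$. It remains to locate the next reflection. Let
$\psi_0,\psi_1,\ldots$ be the depths along the current parabola, continued up
to the final step. They form a convex sequence. Let us set
$\Psi_j=\sum_{i=1}^j(\psi_i-\psi_{i-1})_+$. The index of the next reflection
has the law of the first $j$ such that $\beta\Psi_j>Y$, if there is one,
where $Y$ is a standard exponential variable.

Let $\hat\psi_j$ be the depths computed from $\hat F$. By bisection we find
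an index $j_0$ with
$\hat\psi_{j_0-1}\geq\hat\psi_{j_0}<\hat\psi_{j_0+1}$, where the values out
of range are set equal to $+\infty$. By convexity,
$\psi_i-\psi_{i-1}\leq2\tau^4$ for $i\leq j_0$, and
$\psi_i-\psi_{i-1}\geq-2\tau^4$ for $i>j_0$. Hence
$\hat\psi_{\max\{j,j_0\}}-\hat\psi_{j_0}$ approximates $\Psi_j$ within
$4J\tau^4$. A second bisection then finds the correct index, unless
$|Y-\beta\Psi_j|\leq4\beta J\tau^4$ for some $j$. This event has probability
at most $8\beta J^2\tau^4$. There are at most $K$ parabolas, and
$8K\beta J^2\tau^4\leq\tau$ by \eqref{eq:small}.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $n\geq1$, $\eps\in(0,1/2]$ and $w\geq C\log(n/\eps)$. There exists a
vector method that has accuracy $\eps$ on every $f\in\mathcal F_n$, and whose
cost is at most $C\,Q(n,\eps)\log^{5/2}(n/\eps)$.
\end{theorem}

\begin{proof}
The averaged method \eqref{eq:subg} has cost $\lceil\eps^{-2}\rceil$. The
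center-of-gravity method needs $O(n\log(1/\eps))$ calls, also when values and
subgradients are known only within $c\eps$ (see \cite[Appendix~B]{WS19}). The
control unit can read each subgradient with $n$ reductions, which gives the
cost $O(n^2\log(1/\eps))$. It remains to attain the second term in
\eqref{eq:Q}.

The function $f_\eps(x)=f(x)+\eps(\sqrt{1+|x|_2^2}-1)$ is convex, coercive
and $2$-Lipschitz. Its minimum $f_\eps^*$ satisfies
$\min f\leq f_\eps^*\leq\min f+\eps/2$ and $f_\eps(0)\leq f_\eps^*+1$. For
$\Delta\geq\eps/2$, the set $\{f_\eps\leq f_\eps^*+2\Delta\}$ lies in the
ball of radius $5\Delta/\eps$.

Let $x^0=0$ and $\Delta_i=(3/4)^i$. If $f_\eps(x^i)\leq f_\eps^*+\Delta_i$
and $\Delta_i>\eps/2$, then
\[
F(x):=\Delta_i^{-1}f_\eps(x^i+\Delta_ix/2)
\]
satisfies \eqref{eq:norm} with $D=\lceil20/\eps\rceil$. We run
Algorithm~\ref{alg:run} with the largest admissible $\tau$, and we restart
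from $x^{i+1}=x^i+\Delta_i\hat x/2$. As long as the particle stays in
$\Gamma$, the points inspected in Lemma~\ref{lem:impl} have norm at most
$2D+2t_*$. At these points $\hat F$ and $\hat\subel$ are obtained from one
oracle call and from one reduction, which approximates the squared norm in
$f_\eps$. Words of $C\log(n/\eps)$ bits suffice for this and for the integer
inner products.

By Proposition~\ref{prop:run} and Lemma~\ref{lem:impl}, we have
$f_\eps(x^{i+1})\leq f_\eps^*+\Delta_{i+1}$ except with probability $3\tau$.
After $O(\log(1/\eps))$ runs we reach $\Delta_i\leq\eps/2$. For $C_0$ large,
all the runs succeed with probability at least $2/3$, and then
$f(x^i)\leq f_\eps(x^i)\leq\min f+\eps$. Each run costs at most
$CK\log J\leq C\sqrt n\,\eps^{-1}\log^{3/2}(n/\eps)$, and this concludes the
proof.
\end{proof}

\section*{Conclusions}
We determined, up to logarithmic factors, the cost of Lipschitz convex
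minimization when both oracle calls and finite-precision reductions are
counted. There are three regimes. The subgradient method is optimal for
$\eps\geq n^{-1/2}$, a restarted conservative method for
$n^{-3/2}\leq\eps\leq n^{-1/2}$, and cutting planes for smaller $\eps$. In
particular, no combination of momentum, restarts and componentwise
corrections can extend the dimension-free linear rate of the $\ell_1$ case to
general polyhedral terms.

Our lower bound concerns vector methods, and it does not cover arbitrary
algorithms with limited memory. It would be interesting to know whether the
term $\sqrt n/\eps$ is necessary also in the model of \cite{WS19}, at least
for $\eps$ not too far below $n^{-1/2}$.

\begin{thebibliography}{99}

\bibitem{AS15} Y. Arjevani, O. Shamir.
Communication complexity of distributed convex learning and optimization.
\textit{Advances in Neural Information Processing Systems}, 2015.

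\bibitem{AGL24} S. Arunachalam, U. Girish, N. Lifshitz.
One clean qubit suffices for quantum communication advantage.
\textit{Proc. TQC}, 2024.

\bibitem{B24} M. Blanchard.
Gradient descent is Pareto-optimal in the oracle complexity and memory
tradeoff for feasibility problems. arXiv:2404.06720, 2024.

\bibitem{BZJ23} M. Blanchard, J. Zhang, P. Jaillet.
Quadratic memory is necessary for optimal query complexity in convex
optimization: center-of-mass is Pareto-optimal. arXiv:2302.04963, 2023.

\bibitem{BVD18} A. Bouchard-C\^ot\'e, S.J. Vollmer, A. Doucet.
The bouncy particle sampler: a nonreversible rejection-free Markov chain
Monte Carlo method. \textit{J. Amer. Statist. Assoc.}, 113:855--867, 2018.

\bibitem{BHSW20} M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth.
The gradient complexity of linear regression. \textit{Proc. COLT}, 2020.

\bibitem{Bu13} D. Bump. \textit{Lie Groups.} Second edition, Springer, 2013.

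\bibitem{CP23} X. Chen, B. Peng.
Memory-query tradeoffs for randomized convex optimization.
arXiv:2306.12534, 2023.

\bibitem{EKLM24} D. Ellis, G. Kindler, N. Lifshitz, D. Minzer.
Product mixing in compact Lie groups. \textit{Proc. STOC}, 2024.

\bibitem{GKKRW08} D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, R. de Wolf.
Exponential separation for one-way quantum communication complexity, with
applications to cryptography. \textit{SIAM J. Comput.}, 38:1695--1708, 2008.

\bibitem{KR11} B. Klartag, O. Regev.
Quantum one-way communication can be exponentially stronger than classical
communication. \textit{Proc. STOC}, 2011.

\bibitem{Ma95} I.G. Macdonald.
\textit{Symmetric Functions and Hall Polynomials.}
Second edition, Oxford University Press, 1995.

\bibitem{MSSV22} A. Marsden, V. Sharan, A. Sidford, G. Valiant.
Efficient convex optimization requires superlinear memory.
arXiv:2203.15260, 2022.

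\bibitem{MNS26} M. Menart, A. Nikolov, O. Shamir.
Stronger memory-query tradeoffs for convex optimization: the limitations of
subquadratic memory. arXiv:2607.24827, 2026.

\bibitem{Ne73} E. Nelson. The free Markoff field.
\textit{J. Funct. Anal.}, 12:211--227, 1973.

\bibitem{NY83} A.S. Nemirovski, D.B. Yudin.
\textit{Problem Complexity and Method Efficiency in Optimization.}
Wiley, 1983.

\bibitem{PW12} E.A.J.F. Peters, G. de With.
Rejection-free Monte Carlo sampling for general potentials.
\textit{Phys. Rev. E}, 85:026703, 2012.

\bibitem{ScCF22} A. Scagliotti, P. Colli Franzone.
A piecewise conservative method for unconstrained convex optimization.
\textit{Comput. Optim. Appl.}, 81:251--288, 2022.

\bibitem{ScCF23} A. Scagliotti, P. Colli Franzone.
A subgradient method with constant step-size for $\ell_1$-composite
optimization. arXiv:2302.12105, 2023.

\bibitem{TPL19} A.R. Teel, J.I. Poveda, J. Le.
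First-order optimization algorithms with resets and Hamiltonian flows.
\textit{Proc. IEEE Conference on Decision and Control}, 2019.

\bibitem{TL87} J.N. Tsitsiklis, Z.-Q. Luo.
Communication complexity of convex optimization.
\textit{J. Complexity}, 3:231--243, 1987.

\bibitem{VWW20} S.S. Vempala, R. Wang, D.P. Woodruff.
The communication complexity of optimization. \textit{Proc. SODA}, 2020.

\bibitem{WSF26} X. Wang, V. Srinivasan, Q. Fu, S. Mitra, A. Wilson,
A. Wibisono. Accelerated convex optimization via Hamiltonian dynamics with
deterministic integration time. arXiv:2606.17260, 2026.

\bibitem{WS19} B. Woodworth, N. Srebro.
Open problem: the oracle complexity of convex optimization with limited
memory. \textit{Proc. COLT}, 2019. arXiv:1907.00762.

\end{thebibliography}
\end{document}
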